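\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
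\newcommand{\U}{\mathsf{U}}
\newcommand{\on}{\{\pm1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rsdp}{\cR^{\mathrm{sdp}}}
\newcommand{\opt}{\mathrm{opt}}
\let\epsilon\varepsilon

\title{Agnostic Learning by Semidefinite Refutation Is Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kothari and Livni showed that agnostic learning is equivalent to \emph{refutation}, the task of telling random labels from labels that correlate with a concept. They asked whether semidefinite programming, a main tool for refuting random constraint satisfaction problems, leads to new learning algorithms in this way. We answer this up to quasi-polynomial factors, for every concept class and every distribution.

Consider any semidefinite program whose objective is linear in the labels and whose constraints depend arbitrarily on the unlabeled sample. If its value separates structure from noise by a constant factor, we compile it into quasi-polynomially many features, computed without labels, on which $L_1$ regression learns the class. Conversely, such features give a refuting linear program. The power of semidefinite refutation is thus determined by the $L_1$ Kolmogorov width of the class.

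The overhead is polynomial when the separation is polynomially large. For every smaller separation, a superpolynomial overhead is necessary for some class. The reason is that the Blum--Kalai--Wasserman algorithm can be written as a semidefinite relaxation.
\end{abstract}

\section{Introduction}

Most agnostic learning algorithms follow one plan. They fix a list of features whose span approximates every concept, and then run $L_1$ regression \cite{KKMS}. Kothari and Livni \cite{KL} opened a second route (see also Vadhan \cite{Vad}). They proved that a class $\C$ can be efficiently learned over a distribution $\cD$ as soon as one can efficiently distinguish two kinds of samples with marginal $\cD$:
\begin{enumerate}[(a)]
\item \textbf{Structure:} the labels have correlation at least $\delta$ with some $c\in\C$.
\item \textbf{Noise:} the labels are independent fair signs.
\end{enumerate}
Semidefinite programs (SDPs) are very good at problems of this kind \cite{AOW,BM,RRS}. Kothari and Livni therefore asked whether they could supply learning algorithms outside the usual tool-kit. In this paper we determine what that route can achieve.

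The natural way to use an SDP here starts from the Rademacher complexity
\begin{equation}\label{eq:rad}
\cR_m(\C)=\E_{x\sim\cD^m}\ \E_{\sigma\sim\on^m}\ \max_{c\in\C}\frac1m\sum_{i=1}^m\sigma_ic(x_i).
\end{equation}
One replaces the maximum over $\C$ by a maximum over a convex set with a small semidefinite description. If the relaxed value is still small on noise, it serves as a test.

Our model is more generous than this. The convex set may depend on $x_1,\dots,x_m$ in any way, and it need not contain the concepts. We ask only that the expected value under structure exceed that under noise by a factor $\Gamma>1$, the \emph{gap}. The \emph{cost} $T$ bounds the sample size, the size of the SDP and the inverse of the threshold used by the test. Definition~\ref{def:refuter} gives the details.

The power of regression is measured by the \emph{Kolmogorov width}
\[
w_N(\C)=\min_{\dim V\le N}\ \max_{c\in\C}\ \min_{v\in V}\ \E_{x\sim\cD}|c(x)-v(x)|,
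\]
where $V$ ranges over linear spaces of functions. Our main result is that the same quantity governs semidefinite refutation.

\begin{theorem}[Semidefinite Refutation = Regression, Informal]\label{thm:informal}
Suppose that $\C$ has a semidefinite $\delta$-refuter over $\cD$ of cost $T$ and gap at least $1+1/\polylog T$. Then $w_N(\C)\le\delta$ for some $N=\exp(\polylog T)$. If the SDP can be written down efficiently, then suitable features can be sampled from \emph{unlabeled} examples, and regression on them learns $\C$ to excess error $\delta/2+\epsilon$ in time $\poly(N,1/\epsilon)$.

Conversely, if $w_N(\C)\le\delta$, then a linear program of cost $\poly(N,1/\epsilon)$ is a $(\delta+\epsilon)$-refuter.
\end{theorem}

The superpolynomial overhead is real, and the gap decides when it can occur.

\begin{theorem}[When SDPs Beat Regression, Informal]\label{thm:informal2}
Write the gap as $\Gamma=T^{1/\kappa}$. If $\Gamma\ge\polylog T$, then $N=T^{O(\kappa)}$ features suffice. For some classes, $N=T^{\Omega(\log\kappa)}$ features are necessary. So the worst-case overhead is polynomial exactly when the gap is polynomial, and at a constant gap it is at least $T^{\Omega(\log\log T)}$.
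\end{theorem}

The formal statements are Lemma~\ref{lem:easy} and Theorems~\ref{thm:main} and~\ref{thm:sep}. They also give a formula for a computational version of \eqref{eq:rad}. Let $\Rsdp_{m,r}(\C)$ be the least Rademacher complexity of a semidefinite relaxation of size $r$. Then
\[
\Rsdp_{m,r}(\C)\ \approx\ \cR_m(\C)+w_N(\C),
\]
up to constant factors, a small additive error and a quasi-polynomial change in $N$ (Corollary~\ref{cor:formula}). The first term is the statistical obstacle to refutation, and the second is the computational one.

\subsection{Comparison with Earlier Work}

Regression was known to be optimal among \emph{statistical query} algorithms on the hypercube \cite{DFTWW} and in Gaussian space \cite{DKPZ}. An SDP built from the individual sample points lies outside that model. By Theorem~\ref{thm:sep} it can be superpolynomially stronger, so those results do not answer the question of \cite{KL}.

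Lee, Raghavendra and Steurer \cite{LRS} proved the first superpolynomial size lower bounds for general SDP relaxations of explicit problems. The idea of approximating a positive semidefinite factor by a low-degree square is theirs. Brown-Cohen and Raghavendra \cite{BR} treated linear programs on random instances. Exponential lower bounds for SDP relaxations of constraint satisfaction problems were recently obtained in \cite{KLin,BI}, in the latter through bounded independence. For those problems their bounds are stronger than anything implied here. Our result is a simulation: it applies to an arbitrary class and distribution, and it turns the SDP into an explicit algorithm of a different kind.

On the algorithmic side, Kothari, Lin and Manohar \cite{KLM} refute linear systems with random right-hand sides in subexponential time, and prove sum-of-squares lower bounds for this task. Esfandiari and Hajiaghayi \cite{EH} combine a related certificate with the reduction of \cite{KL} to learn compositions of halfspaces. Our separation rests on the same kind of bucketing, which goes back to Blum, Kalai and Wasserman \cite{BKW}. What we add is that the whole argument fits inside one relaxation whose constraints never see the labels.

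\subsection{Discussion}

\paragraph{Which refuters are covered.}
The model contains every sum-of-squares relaxation of the maximum in \eqref{eq:rad}, under any parametrization of $\C$. It also contains programs whose variables are selected by an exponential-time search through the unlabeled sample. It excludes constraints that depend on the labels. Some such restriction is needed, since otherwise the answer could be written into the program.

\paragraph{Lower bounds without assumptions.}
Every lower bound on the width now applies to all semidefinite refuters. For example, refuting halfspaces on the uniform hypercube with $\delta=1/\sqrt n$ and gap $2$ has cost $2^{\Omega(n^{2/7})}$. For classes invariant under the symmetries of the hypercube, the features can be taken to be explicit monomials (Corollary~\ref{cor:apps}).

\paragraph{The role of unlabeled data.}
Our compiler sees $\cD$ only through samples, so a distribution-free refuter gives a distribution-free learner. The features do have to depend on $\cD$. Lines in $\mathbb F_q^2$ induce at most $m^2+1$ patterns on $m$ points, so they have a small refuting linear program for every $\cD$. Yet their distribution-free statistical query complexity is $q^{\Omega(1)}$ for prime $q$ \cite{Fel}. Beyond quasi-polynomial factors, then, all that a semidefinite refuter can contribute is a good representation of the unlabeled data.

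\paragraph{What remains open.}
We do not determine the exact overhead. Its exponent lies between $\log\kappa$ and $\kappa$ for large gaps, and between $\log\log T$ and $\log^{5/2}T$ for constant gaps.

\subsection{Proof Overview}

The reduction of \cite{KL} inserts a test point into a labeled sample and runs the refuter. The resulting hypotheses depend on the labels of the other points. If the refuter were a low-degree polynomial in the labels, we could use its coefficients as features instead, and these involve no labels. So we look for a low-degree polynomial that is small on average and bounds the scaled SDP value from above at \emph{every} labeling. An approximation on average would not do, because structured labelings are exponentially rare.

Duality gives, for each labeling, a positive semidefinite matrix $W$ that certifies the value. We show that after a little noise is applied to the labels, $W$ is extremely close to the square of a low-degree matrix polynomial. If $0\preceq W\preceq I$, then a slightly noisy copy $A$ of $W$ is nearly of low degree, and
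\[
A=A^2+(A-A^2).
\]
The first term is a square. The second is positive semidefinite with norm at most $1/4$, so we add a little more noise and repeat. The degrees do not multiply, and logarithmically many rounds suffice. A final correction makes the certificate exact, and one larger SDP finds it.

\subsection{Preliminaries}

The domain $\cX$ is finite, $\cD$ is a distribution on it, and points of zero mass are discarded. The class $\C$ is a nonempty set of functions $\cX\to\on$. Inner products and norms of functions on $\cX$ are taken under $\cD$. A function $f:\cX\to[-1,1]$ defines the distribution $\cD_f$ on $\cX\times\on$ with marginal $\cD$ and $\E[y\mid x]=f(x)$. Put $\cor(f)=\max_{c\in\C}\ip fc$. The \emph{excess error} of a hypothesis is its error under $\cD_f$ minus the least error $\opt$ of a concept. Linear programming duality gives
\begin{equation}\label{eq:dual}
\min_{v\in V}\|c-v\|_1=\max\{\ip fc:\ |f|\le1,\ f\perp V\}.
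\end{equation}

\begin{fact}[Symmetrization and Contraction {\cite[Chapter 26]{SB}}]\label{fact:rad}
Let $\cH$ be a bounded class of real functions, and let the loss be $1$-Lipschitz in the prediction. On $m$ examples, the expected supremum over $\cH$ of population loss minus empirical loss is at most $2\cR_m(\cH)$. The same holds for the opposite difference.
\end{fact}

For a scalar or matrix function $F$ on $\on^m$, write $F(z)=\sum_S\widehat F(S)z_S$, where $z_S=\prod_{i\in S}z_i$. Let $F^{=j}$ and $F^{\le j}$ be its parts of degree $j$ and of degree at most $j$. Let $\|F\|_q$ be the $L_q$ norm of the Frobenius norm $\|F(z)\|_{\rm F}$ for uniform $z$. The noise operator $\U_\rho$ multiplies $\widehat F(S)$ by $\rho^{|S|}$. For $\rho\in[0,1]$ it averages $F$ over independent sign flips. We use the inequalities
\begin{equation}\label{eq:basic}
\|F\|_4^2\le\sum_j3^j\|F^{=j}\|_2^2,\qquad
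\|F^\top F-G^\top G\|_2\le\|F-G\|_4\,(\|F\|_4+\|G\|_4).
\end{equation}
The first is Bonami's inequality \cite[Chapter 9]{OD} summed over the entries. The second is Cauchy--Schwarz.

A matrix function is a \emph{$k$-square} if it equals $G^\top G$ on $\on^m$ for a rectangular matrix $G$ whose entries have degree at most $k$. The $k$-squares form a convex cone that is preserved by sign flips, and hence by $\U_\rho$ for $\rho\in[0,1]$. Throughout, $C$ is a sufficiently large absolute constant whose value may change.

\section{Semidefinite Refutation Complexity}

\begin{definition}[Program]
A \emph{program of size $r$} on $m$ labels consists of an affine space $\cL$ of symmetric $r\times r$ matrices and an affine map $u:\cL\to\R^m$. We require that $\cS=\{Z\in\cL:Z\succeq0\}$ be bounded and contain a positive definite matrix, and that $u(\cS)\subseteq[-1,1]^m$. The \emph{value} on $y\in\on^m$ is
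\[
\val(y)=\max_{Z\in\cS}\ \frac1m\,y\cdot u(Z)\ \in[-1,1].
\]
Linear programs are the case of diagonal matrices.
\end{definition}

\begin{remark}
The two regularity conditions on $\cS$ lose no generality, so we will not check them in constructions. Suppose only that $\cS$ is nonempty and $u(\cS)\subseteq[-1,1]^m$. Restricting to the range of a feasible matrix of maximum rank supplies a positive definite point. If $\cS$ is then unbounded, $\cL$ has a direction $Y\succeq0$ with $Y\neq0$. Let $\pi$ be compression to $\ker Y$. Whenever $Z\in\cL$ and $\pi(Z)\succ0$, we have $Z+tY\succ0$ for large $t$. Since $u$ is bounded on $\cS$, it is constant along $Y$, and therefore along every direction of $\cL$ killed by $\pi$. So $u$ descends to $\pi(\cL)$, which gives a smaller program with the same supremum for every $y$. Now repeat. A constant $u$ needs only size $1$.
\end{remark}

\begin{definition}[Semidefinite Refuter]\label{def:refuter}
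Let $\delta\in(0,1]$. A \emph{semidefinite $\delta$-refuter} for $\C$ over $\cD$, with \emph{gap} $\Gamma>1$ and \emph{threshold} $\theta>0$, assigns to each $x\in\cX^m$ a program of size at most $r$. Its value $\val_x$ must satisfy:
\begin{enumerate}
\item \textbf{Completeness:} $\E_{(x,y)\sim\cD_f^m}\val_x(y)\ge\Gamma\theta$ whenever $\cor(f)\ge\delta$.
\item \textbf{Soundness:} $\E_{x\sim\cD^m}\E_{\sigma\sim\on^m}\val_x(\sigma)\le\theta$.
\end{enumerate}
The \emph{cost} of the refuter is $T=\max\{m,r,1/\theta,3\}$.
\end{definition}

Averaging independent runs gives a refutation algorithm in the sense of \cite{KL}. Taking $f\in\C$ shows that $\Gamma\theta\le1$, so $\Gamma\le T$.

\begin{definition}[Semidefinite Rademacher Complexity]
An assignment of programs is a \emph{relaxation} if $u(\cS)$ contains $(c(x_1),\dots,c(x_m))$ for all $x\in\cX^m$ and $c\in\C$. We define $\Rsdp_{m,r}(\C)$ as the infimum of $\E_{x,\sigma}\val_x(\sigma)$ over relaxations of size at most $r$.
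\end{definition}

A relaxation has expected value at least $\cor(f)$ under $\cD_f$. So if it satisfies soundness with threshold $\theta$, it is a $\delta$-refuter with gap $\delta/\theta$ for every $\delta\in(\theta,1]$.

In statements about running time we treat solving an SDP as a polynomial-time operation, both for the refuter and for our simulation. No other statement uses this convention.

\section{Regression vs Semidefinite Refutation Complexity}

We start with the easy direction. It needs a way to pass from a subspace to bounded features.

\begin{lemma}[Bounded Features]\label{lem:bounded}
Let $N\ge1$, $0<\eta\le1$ and $A=2N^2/\eta$. There are $\phi_1,\dots,\phi_N:\cX\to[-1,1]$ such that every $c\in\C$ is within $L_1$ distance $w_N(\C)+\eta$ of some $g_c\in\cK:=A\cdot\conv\{\pm\phi_j\}$.
\end{lemma}
\begin{proof}
Let $V$ attain the width, and let $v_c\in V$ be nearest to $c$. Then $\|v_c\|_1\le2$. By Auerbach's lemma, $V$ has a basis with $\|v_j\|_1=1$ in which the coefficients of any $v$ are at most $\|v\|_1$ in absolute value. The set $G=\{\sum_j|v_j|\le N/\eta\}$ has mass at least $1-\eta$. Take $\phi_j=(\eta/N)v_j\mathbf 1_G$, padded with zero functions if necessary, and $g_c=v_c\mathbf 1_G$.
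\end{proof}

\begin{lemma}[Regression implies Refutation]\label{lem:easy}
Let $N\ge1$ and $0<\eta\le1$.
\begin{enumerate}[(a)]
\item If $\delta=w_N(\C)+2\eta\le1$, then there is a linear programming $\delta$-refuter of cost $T=\poly(N/\eta)$ and gap $T^{1/4}$.
\item If $m\ge36N^5/\eta^4$ and $r\ge Cm$, then $\Rsdp_{m,r}(\C)\le2\cR_m(\C)+w_N(\C)+2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:bounded}. Summing second moments gives $\cR_m(\{\pm\phi_j\})\le\sqrt{N/m}$.

(a) Optimize over the convex hull of the $2N$ vectors $\pm(\phi_j(x_i))_{i\le m}$, with threshold $\theta=\sqrt{N/m}$. If $\ip fc\ge\delta$, then $\ip f{g_c}\ge\eta$. So $|\ip f{\phi_j}|\ge\eta/A$ for some $j$, and the expected value is at least $\eta/A$. For $m=\lceil N^2(A/\eta)^4\rceil$, the cost is $m$ and the gap is at least $m^{1/4}$.

(b) Let $\Delta_x=\max_c\frac1m\sum_i|c(x_i)-g_c(x_i)|$. Optimize over those $u\in[-1,1]^m$ for which $\frac1m\sum_i|u_i-g(x_i)|\le\Delta_x$ for some $g\in\cK$. This is a linear programming relaxation of size $O(m+N)$. Its expected value on noise is at most $\E\Delta_x+A\sqrt{N/m}$. Fact~\ref{fact:rad}, applied to the class $\{c-g_c\}$, gives
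\[
\E\Delta_x\le w_N(\C)+\eta+2\cR_m(\C)+2A\sqrt{N/m}.
\]
Finally, $3A\sqrt{N/m}\le\eta$.
\end{proof}

The converse is our main result.

\begin{theorem}[Regression by Refutation]\label{thm:main}
Suppose that $\C$ has a semidefinite $\delta$-refuter over $\cD$ of cost $T$ and gap $\Gamma$. Let $\gamma=\min\{1,\ln\Gamma\}$. There are numbers $d$ and $B=T^{O(d)}$, with
\[
d=O\big(\gamma^{-3/2}\ln^{5/2}(T/\gamma)\big)\ \text{ in general},\qquad
d=O\big(\ln T/\ln\Gamma\big)\ \text{ if }\Gamma\ge C\ln^5T,
\]
and a random feature $\phi:\cX\to[-1,1]$ such that
\begin{equation}\label{eq:star}
\E_\phi|\ip f\phi|\ge1/B\qquad\text{for all }f:\cX\to[-1,1]\text{ with }\cor(f)\ge\delta.
\end{equation}
The feature is sampled from at most $T$ unlabeled examples. It is evaluated by writing down one program of the refuter and solving one SDP of size $T^{O(d)}$. Consequently:
\begin{enumerate}[(a)]
\item $w_N(\C)\le\delta$ for every $N\ge B^2$.
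\item $L_1$ regression on $O(B^2/\epsilon^2)$ independent copies of $\phi$, with as many labeled examples, has expected excess error at most $\delta/2+\epsilon$.
\end{enumerate}
\end{theorem}

The proof has two steps. We first replace the SDP by a polynomial certificate, and then read the features off its coefficients.

\subsection{From Programs to Polynomials}

We need to approximate a noisy function in $L_4$. Estimates of this type are due to Mendel and Naor \cite{MN}. The proof below follows the method of Eskenazis and Ivanisvili \cite{EI} and uses a case of Weissler's inequality \cite{Wei}.

\begin{lemma}\label{lem:L4}
Let $g:\on^m\to[-1,1]$, $0<s\le1$ and $k\in\mathbb N$. Some real polynomial $q$ of degree at most $k$ satisfies $\|\U_{e^{-s}}g-q\|_4\le\exp(-ks^{3/2}/2)$.
\end{lemma}
\begin{proof}
Let $\Omega=\{\zeta\in\mathbb C:|1-\zeta^2|<2(1-|\zeta|^2)\}$. For complex $a,b$ and $\omega=\bar ab$,
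\[
\E_{z=\pm1}|a+bz|^4=|a|^4+|b|^4+4|\omega|^2+2\operatorname{Re}\omega^2 .
\]
Replacing $b$ by $\zeta b$ with $\zeta\in\Omega$ lowers this by at least $\big(4(1-|\zeta|^2)-2|1-\zeta^2|\big)|\omega|^2\ge0$. Applying this to one coordinate at a time shows that $\U_\zeta$ is a contraction of $L_4$.

In terms of $w=(1+\zeta)/(1-\zeta)$, the set $\Omega$ is the sector $|w|<2\operatorname{Re}w$, that is, $|\arg w|<\pi/3$. Hence $\psi(\zeta)=(w^{3/2}-1)/(w^{3/2}+1)$ maps $\Omega$ conformally onto the unit disc, and $\psi(0)=0$. At $\zeta=e^{-s}$ we have $1/w=\tanh(s/2)\ge0.46s$. So
\[
0<\psi(e^{-s})\le\exp(-2w^{-3/2})\le\exp(-s^{3/2}/2).
\]

By duality, the distance to be bounded equals $\E[h\cdot\U_{e^{-s}}g]$ for some $h$ with $\|h\|_{4/3}\le1$ and $h^{\le k}=0$. The polynomial $\zeta\mapsto\E[h\cdot\U_\zeta g]$ is bounded by $1$ on $\Omega$ and vanishes to order more than $k$ at $0$. The Schwarz lemma bounds its value at $e^{-s}$ by $\psi(e^{-s})^k$.
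\end{proof}

\begin{lemma}[Noise Produces Squares]\label{lem:squares}
Let $W$ map $\on^m$ to symmetric $r\times r$ matrices with $0\preceq W\preceq I$. Let $0<\epsilon\le1/3$, $\ell=\ln(r/\epsilon)$ and $\rho>0$. There is a $k$-square $H$ with $\|\U_\rho W-H\|_2\le\epsilon$, where
\begin{enumerate}[(a)]
\item $k=O(\ell^{5/2}t^{-3/2})$ if $\rho\le e^{-t}$ and $0<t\le1$;
\item $k=O(1+\ell/\ln(1/\rho))$ if $\rho\le1/(C\ell^{5/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Further noise contracts $L_2$ and preserves $k$-squares, so we may assume $\rho=e^{-t}$. Put $J=\lceil\log_4(2\sqrt r/\epsilon)\rceil$, $s=t/J$ and $\U=\U_{e^{-s}}$. Define
\[
W_0=W,\qquad A_j=\U W_j,\qquad W_{j+1}=4(A_j-A_j^2).
\]
Averaging and the map $a\mapsto4a(1-a)$ both preserve $[0,1]$. So all these matrices lie between $0$ and $I$. Since $\U W_j=A_j^2+W_{j+1}/4$, induction gives
\[
\U_\rho W=\U^JW=\sum_{j<J}4^{-j}\,\U^{J-1-j}(A_j^2)+4^{-J}W_J .
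\]
The last term has norm at most $4^{-J}\sqrt r\le\epsilon/2$.

Let $\beta=\epsilon/(8r^2)$ and $k=\lceil2s^{-3/2}\ln(1/\beta)\rceil$. Apply Lemma~\ref{lem:L4} to each entry of $W_j$. This gives a matrix $Q_j$ of degree at most $k$ with $\|A_j-Q_j\|_4\le r\beta$. By \eqref{eq:basic},
\[
\|A_j^2-Q_j^\top Q_j\|_2\le r\beta(2\sqrt r+r\beta)\le3r^2\beta.
\]
So the $k$-square $H=\sum_{j<J}4^{-j}\,\U^{J-1-j}(Q_j^\top Q_j)$ is within $\epsilon/2+4r^2\beta=\epsilon$ of $\U_\rho W$.

(b) By (a), $\U_{1/2}W$ is within $\epsilon/2$ of $G^\top G$ for some $G$ of degree at most $L$, where $1\le L=O(\ell^{5/2})$. Taking traces gives $\|G\|_2^2\le2r$. Our assumption ensures $12L\rho\le1$. Put $\lambda=2\rho$. It suffices to approximate $\U_\lambda(G^\top G)$ within $\epsilon/2$.

A $\lambda$-correlated copy of $z$ has coordinates $\lambda z_i+\sqrt{1-\lambda^2}\,\xi_i$. Given $z$, the $\xi_i$ are independent with mean $0$ and variance $1$. Expanding the multilinear polynomial $G$ in the $\xi_i$ yields
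\[
\U_\lambda(G^\top G)=F^\top F,\qquad\text{where $F(z)$ stacks the blocks }(1-\lambda^2)^{|S|/2}(\partial_SG)(\lambda z),\ S\subseteq[m].
\]
The coefficient $\widehat G(R)$ appears in degree $j$ in exactly $\binom{|R|}j\le L^j$ blocks. Therefore
\[
3^j\|F^{=j}\|_2^2\le2r(3L\lambda^2)^j\le2r\rho^j.
\]
By \eqref{eq:basic}, both $\|F\|_4^2$ and $\|F^{\le k}\|_4^2$ are at most $4r$, and $\|F-F^{\le k}\|_4^2\le4r\rho^{k+1}$. So $H=(F^{\le k})^\top F^{\le k}$ is within $8r\rho^{(k+1)/2}$ of $F^\top F$. Take $k=\lceil2\ln(16r/\epsilon)/\ln(1/\rho)\rceil$.
\end{proof}

We now turn this approximation on average into a bound that holds everywhere. The result is a dual solution that depends polynomially on the labels, like the polynomial decision rules of robust optimization \cite{BIP}.

\begin{definition}[Polynomial Certificate]
A \emph{$(\rho,k)$-certificate} for a program $(\cL,u)$ is a polynomial $p$ of degree at most $4k$, with all $|\widehat p(S)|\le2$, such that for some $2k$-square $H$,
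\begin{equation}\label{eq:cert}
p(z)-\frac\rho m\,z\cdot u(Z)=\tr(H(z)Z)\qquad\text{for all }z\in\on^m,\ Z\in\cL.
\end{equation}
\end{definition}

Every certificate satisfies $p(z)\ge\rho\val(z)$ for all $z\in\on^m$.

\begin{lemma}[Program to Polynomial]\label{lem:cert}
Fix a program of size $r$ and $0<\eta\le1/2$. Let $k\ge1$ be at least the degree given by Lemma~\ref{lem:squares} for $\rho$ and $\epsilon=\eta/(2r)$. There is a $(\rho,k)$-certificate with $\widehat p(\emptyset)\le\E_\sigma\val(\sigma)+\eta$. It can be found by solving an SDP of size $\poly(r,(m+1)^k)$.
\end{lemma}
\begin{proof}
We first rescale, in the spirit of \cite{BDP}. Let $Z_0$ maximize the determinant on $\cS$. The substitution $Z\mapsto Z_0^{-1/2}ZZ_0^{-1/2}$ does not change the set of certificates, so assume $Z_0=I$. The derivative of $\ln\det$ at $I$ vanishes along $\cL$. This means that $\tr Z=r$ for all $Z\in\cL$.

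The program is strictly feasible. So for each $z$, strong duality gives $W(z)\succeq0$ with
\begin{equation}\label{eq:slack}
\val(z)-\frac1m\,z\cdot u(Z)=\tr(W(z)Z)\qquad\text{for all }Z\in\cL.
\end{equation}
Taking $Z=I$ shows that $\tr W(z)\le2$. Apply Lemma~\ref{lem:squares} to $W/2$. We obtain a $k$-square $H_0$ with $\|\U_\rho W-H_0\|_2\le a$, where $a=\eta/r$. Put
\[
M=(\U_\rho W-H_0)^{\le2k},\qquad q(z)=\frac{a^2+\|M(z)\|_{\rm F}^2}{2a},\qquad p=(\U_\rho\val)^{\le2k}+rq .
\]
Apply $\U_\rho$ to \eqref{eq:slack} and truncate at degree $2k$, which leaves $H_0$ unchanged. Then add $rq=\tr(qZ)$ to both sides. This gives \eqref{eq:cert} with $H=H_0+M+qI$.

To see that $H$ is a $2k$-square, note that $M$ is symmetric and
\[
2a(M+qI)=(M+aI)^2+\big(\|M\|_{\rm F}^2I-M^2\big).
\]
By Lagrange's identity, the last bracket is the matrix of the quadratic form $v\mapsto\sum_i\sum_{j<l}(M_{ij}v_l-M_{il}v_j)^2$. So both terms are $2k$-squares.

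Since $\|M\|_2\le a$, the nonnegative function $rq$ has mean at most $\eta$. All its Fourier coefficients are therefore at most $\eta$ in absolute value. This proves the bounds on $\widehat p$.

Finally, \eqref{eq:cert} is a system of linear equations in the coefficients of $p$ and the Gram matrix of $H$. One obtains it by comparing Fourier coefficients for $Z$ in an affine basis of $\cL$. The Gram matrix is positive semidefinite of order at most $r(m+1)^{2k}$. So minimizing $\widehat p(\emptyset)$ is an SDP. Its feasible set is compact, because \eqref{eq:cert} at $Z_0$ bounds the trace of the Gram matrix.
\end{proof}

\subsection{From Polynomials to Features}

Fix a refuter as in Theorem~\ref{thm:main}. Set $\rho=\Gamma^{-1/2}\le e^{-\gamma/2}$ and $\eta=\gamma\theta/4$. Take $k$ from Lemma~\ref{lem:cert} and let $d=4k$. Here $\ell=\ln(2r^2/\eta)=O(\ln(T/\gamma))$ and $\Gamma\le T$, so $d$ obeys the bounds in the theorem. We may also assume $d\ge1/\gamma$. For $x\in\cX^m$, let $p_x$ be the certificate that a fixed deterministic solver returns for the program of $x$.

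The features below are label-free versions of the hybrid functions of \cite{KL}. A related passage from low-degree tests to statistical queries appears in \cite{BBHLS}.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\begin{center}\textbf{Hybrid Feature $\phi$}\end{center}
\begin{description}
\item[Setup:] Draw $x\sim\cD^m$. Draw $S$ uniformly from the nonempty subsets of $[m]$ of size at most $d$, and let $i=\min S$.
\item[Input:] A point $\xi\in\cX$.
\item[Operation:] Form $x'$ from $x$ by replacing $x_i$ with $\xi$. Compute $p_{x'}$.
\item[Output:] $\phi(\xi)=\widehat{p_{x'}}(S)/2\in[-1,1]$.
\end{description}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cor(f)\ge\delta$ and $(x,y)\sim\cD_f^m$. Completeness gives
\[
\E p_x(y)\ge\rho\E\val_x(y)\ge\sqrt\Gamma\,\theta\ge\theta+\gamma\theta/2 .
\]
The labels are independent given $x$, so we also have
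\[
\E p_x(y)=\E_x\widehat{p_x}(\emptyset)+\sum_{1\le|S|\le d}\E_x\Big[\widehat{p_x}(S)\prod_{j\in S}f(x_j)\Big].
\]
By soundness, the first term is at most $\theta+\gamma\theta/4$. In the term for $S$, average first over $x_i$, where $i=\min S$, and bound the other factors $|f(x_j)|$ by $1$. This bounds the term by $2\E[\,|\ip f\phi|\mid S\,]$. There are at most $m^d$ sets $S$. So \eqref{eq:star} holds with $B=8m^d/(\gamma\theta)=T^{O(d)}$.

(a) The operator $\E[\phi\otimes\phi]$ on $L_2(\cD)$ has trace at most $1$. Let $V$ be the span of its top $N$ eigenvectors. If $|f|\le1$ and $f\perp V$, then $\E\ip f\phi^2\le1/(N+1)<1/B^2$. So $\cor(f)<\delta$ by \eqref{eq:star}. Now apply \eqref{eq:dual}.

(b) Let $c$ be a concept of least error. By \eqref{eq:star}, every $f$ with $|f|\le1$ satisfies
\[
\min_{|\alpha|\le B}\ \big\langle f,\ c-\E_\phi[\alpha(\phi)\phi]\big\rangle=\ip fc-B\E_\phi|\ip f\phi|\le\delta .
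\]
By the minimax theorem, a single function $\alpha$ with $|\alpha|\le B$ has $\|c-\E[\alpha(\phi)\phi]\|_1\le\delta$. As in \cite{RR}, draw independent features $\phi_1,\dots,\phi_N$ and put $v_0=\frac1N\sum_j\alpha(\phi_j)\phi_j$. A variance computation gives $\E\|c-v_0\|_1\le\delta+B/\sqrt N$.

The learner draws $N$ labeled examples. It finds $v$ minimizing the empirical mean of $|y-v(x)|$ over $\cH=\{\sum_ja_j\phi_j:|a_j|\le B/N\}$. We have $v_0\in\cH$ and $\cR_N(\cH)\le B/\sqrt N$. So Fact~\ref{fact:rad} gives
\[
\E|y-v(x)|\le2\,\opt+\delta+3B/\sqrt N.
\]
Following \cite{KKMS}, output $\operatorname{sign}(v-t)$ with $t$ uniform in $[-1,1]$. This errs on $(x,y)$ with probability at most $|y-v(x)|/2$. Taking $N=\lceil3B^2/\epsilon^2\rceil$ finishes the proof.
\end{proof}

\subsection{Consequences}

\begin{corollary}[Rademacher Complexity plus Width]\label{cor:formula}
Let $0<\eta\le1/3$, $m\ge36N^5/\eta^4$, $r\ge Cm$ and $N'\ge\exp(C\eta^{-3/2}\ln^{7/2}(mr/\eta))$. Then
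\[
\max\{\cR_m(\C),\,w_{N'}(\C)-\eta\}\ \le\ \Rsdp_{m,r}(\C)\ \le\ 2\cR_m(\C)+w_N(\C)+2\eta .
\]
\end{corollary}
\begin{proof}
The upper bound is Lemma~\ref{lem:easy}(b), and $\Rsdp_{m,r}\ge\cR_m$ by definition. Let $\delta=\Rsdp_{m,r}(\C)+\eta$. Widths are at most $1$, so we may assume $\delta\le1$. Some relaxation is sound with threshold $\delta-\eta/2\ge\eta/2$. It is a $\delta$-refuter with gap $1+\eta/2$, so Theorem~\ref{thm:main}(a) gives $w_{N'}(\C)\le\delta$.
\end{proof}

\begin{corollary}\label{cor:apps}
In the setting of Theorem~\ref{thm:main}, the following hold whether or not the programs can be written down efficiently.
\begin{enumerate}[(a)]
\item Suppose there are $K$ pairwise orthogonal functions $f_j:\cX\to[-1,1]$ with $\cor(f_j)\ge\delta$. Then $K\le B^2$. In particular, $\Gamma\ge2$ forces $T\ge\exp(\Omega(\ln^{2/7}K))$.
\item Suppose that $\cD$ is uniform on $\on^n$ and that $\C$ is closed under permuting and negating coordinates. Then every concept is within $L_1$ distance $\delta$ of the span $V$ of the monomials $x_S$ with $\binom n{|S|}\le B^2$. There are at most $(n+1)B^2$ such monomials.
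\end{enumerate}
\end{corollary}
\begin{proof}
(a) Bessel's inequality gives $\sum_j\E\ip{f_j}\phi^2\le1$. Each term is at least $1/B^2$ by \eqref{eq:star}.

(b) Let $|f|\le1$ and $f\perp V$. For a uniformly random signed permutation $\pi$ and any fixed $\phi$,
\[
\E_\pi\ip{f\circ\pi}\phi^2=\sum_j\binom nj^{-1}\|f^{=j}\|_2^2\,\|\phi^{=j}\|_2^2<1/B^2.
\]
Since $\cor(f\circ\pi)=\cor(f)$, \eqref{eq:star} forces $\cor(f)<\delta$. Apply \eqref{eq:dual}.
\end{proof}

For odd $t$, the majority of $t$ bits has absolute correlation at least $1/\sqrt{2t}$ with their parity, as used in \cite{KKMS}. So for halfspaces on the uniform hypercube, part (a) applies with $K=\binom nt$ whenever $\delta\le1/\sqrt{2t}$. Taking $t$ close to $n/2$ gives the bound $2^{\Omega(n^{2/7})}$ stated in the introduction.

\section{Refuting Parities Faster than Regression}

It remains to show that the overhead cannot always be polynomial. Let $\C$ be the class of parities $c_s(x)=(-1)^{s\cdot x}$ on $\mathbb F_2^n$, with $\cD$ uniform.

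\begin{theorem}[Separation]\label{thm:sep}
Let $\Gamma\ge2$ and $\kappa=\ln T/\ln\Gamma\ge C$. For a suitable $n$, parities have a semidefinite $\frac12$-refuter of cost at most $T$ and gap $\Gamma$, while $w_N(\C)\le\frac12$ requires $N\ge T^{\Omega(\log\kappa)}$. The refuter is a relaxation and can be written down in time $\poly(T)$.
\end{theorem}

The width is easy to bound. Suppose $w_N(\C)\le1-2\eta$. In Lemma~\ref{lem:bounded} we then have $\ip c{g_c}\ge\eta$. So every parity has absolute correlation at least $\eta^2/(2N^2)$ with one of $N$ bounded functions. Parseval's identity gives
\begin{equation}\label{eq:parity}
N^5\ge2^n\eta^4/4 .
\end{equation}

\begin{lemma}[Blum--Kalai--Wasserman as a Relaxation]\label{lem:bkw}
Let $1\le a\le n$ be an integer and $0<\theta<1$. Parities have an explicit relaxation with $\E_\sigma\val_x(\sigma)\le\theta$ for every $x$, and with $\ln(mr)=O\big(n/a+a2^a\ln(3/\theta)\big)$.
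\end{lemma}
\begin{proof}
Split the coordinates into $a$ blocks of at most $b=\lceil n/a\rceil$ bits. Set $g=\lceil6(3/\theta)^{2^a}\rceil$ and $m=2^b(2g)^{a+1}$. For $I\subseteq[m]$, write $x(I)=\sum_{i\in I}x_i$.

\emph{Lists.} We build lists $L_0,\dots,L_a$ of subsets of $[m]$, treating repeated sets as distinct entries. The list $L_0$ consists of the singletons. From $L_j$, remove \emph{groups} for as long as possible, where a group is a collection of $g$ pairwise disjoint entries whose sums $x(I)$ agree on block $j+1$. The list $L_{j+1}$ consists of the unions of all unordered pairs within each group. By induction, every entry of $L_j$ has size $2^j$ and a sum that vanishes on the first $j$ blocks. Also, every index lies in at most $g^j$ entries of $L_j$.

Consider the ungrouped entries of $L_j$ with a given value on block $j+1$. A maximal disjoint family of them has fewer than $g$ members, and each member meets at most $(2g)^j$ entries. So at most $2^b(2g)^a\le m/g$ entries of $L_j$ are ungrouped. Each group of $g$ entries produces $\binom g2$ new ones. By induction, $m\le|L_j|\le mg^j$, and at most a $1/g$ fraction of each list is ungrouped.

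\emph{The program.} There is a variable $u_I\in[-1,1]$ for each entry, and the output is $(u_{\{i\}})_{i\le m}$. We require $u_I=1$ for $I\in L_a$. For each group we require
\[
\begin{pmatrix}1&v^\top\\ v&Y\end{pmatrix}\succeq0,\qquad\text{where }v_I=u_I,\quad Y_{II}=1,\quad Y_{II'}=u_{I\cup I'}\ \ (I\ne I').
\]
Every parity $c$ gives the feasible point $u_I=c(x(I))$. The size is $O(mg^a)$, as required.

\emph{Soundness.} For each $\sigma$ fix an optimal solution. Let $\beta_j$ be the average of $\sigma_Iu_I$ over $L_j$, so that $\beta_0=\val_x(\sigma)$. In a group we have $Y\succeq vv^\top$. Test this against the vector $(\sigma_I/g)_I$. It shows that the squared average of $\sigma_Iu_I$ over the group is at most $2/g$ plus the average of $\sigma_{I\cup I'}u_{I\cup I'}$ over its pairs. Now average over the groups and use convexity. Dropping the ungrouped entries changes $\beta_j$ by at most $2/g$, so
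\[
\beta_j^2\le\beta_{j+1}+6/g .
\]
By Jensen's inequality, the same bound holds for $\bar\beta_j=\E_\sigma\beta_j$. The entries of $L_a$ are nonempty and do not depend on $\sigma$, so $\bar\beta_a=0$. Induction on $i$ now gives $\bar\beta_{a-i}\le3(6/g)^{2^{-i}}$. In particular, $\bar\beta_0\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take $\theta=1/(2\Gamma)$, $a=\lfloor\frac12\log_2\kappa\rfloor$ and $n=a\lfloor c_0\ln T\rfloor$, for a small constant $c_0>0$. Lemma~\ref{lem:bkw} gives a $\frac12$-refuter with gap $\Gamma$. The logarithm of its cost is $O(c_0\ln T+\sqrt\kappa\,\ln\kappa\,\ln\Gamma)$, which is at most $\ln T$ for small $c_0$ and large $\kappa$. By \eqref{eq:parity} with $\eta=1/4$, the bound $w_N(\C)\le\frac12$ requires $N\ge2^{n/5-2}=T^{\Omega(\log\kappa)}$.
\end{proof}

\begin{remark}
Parities also show that the overhead in Theorem~\ref{thm:main} must grow exponentially in $1/\gamma$. Among any $m=n+1$ points, some nonempty $I$ has $x(I)=0$. The convex hull of $\{u\in\on^m:\prod_{i\in I}u_i=1\}$ is a projection of the flow polytope of a width-two branching program. It is therefore a relaxation of size $O(m)$, and its expected value on noise is $1-1/m$. For $\delta=1-1/(2m)$ this is a refuter of cost $O(n)$ and gap $1+\Omega(1/n)$. By \eqref{eq:parity}, $w_N(\C)\le\delta$ requires $N=2^{\Omega(n)}$.
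\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AOW} S.~R. Allen, R.~O'Donnell and D.~Witmer. How to refute a random CSP. FOCS 2015.

\bibitem{BM} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.

\bibitem{BIP} D.~Bertsimas, D.~Iancu and P.~Parrilo. A hierarchy of near-optimal policies for multistage adaptive optimization. \emph{IEEE Trans. Automatic Control}, 2011.

\bibitem{BKW} A.~Blum, A.~Kalai and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 2003.

\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.

\bibitem{BDP} J.~Bri\"et, D.~Dadush and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. arXiv:1305.3268.

\bibitem{BR} J.~Brown-Cohen and P.~Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.

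\bibitem{DFTWW} D.~Dachman-Soled, V.~Feldman, L.-Y. Tan, A.~Wan and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA 2015.

\bibitem{DKPZ} I.~Diakonikolas, D.~Kane, T.~Pittas and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. arXiv:2102.04401.

\bibitem{EH} H.~Esfandiari and M.~Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

\bibitem{EI} A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields}, 2020.

\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578.

\bibitem{Fel} V.~Feldman. A general characterization of the statistical query complexity. COLT 2017.

\bibitem{KKMS} A.~Kalai, A.~Klivans, Y.~Mansour and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.

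\bibitem{KLin} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

\bibitem{KLM} P.~K. Kothari, A.~D. Lin and P.~Manohar. Strongly refuting semirandom linear systems in subexponential time. arXiv:2609.30052.

\bibitem{KL} P.~K. Kothari and R.~Livni. Agnostic learning by refuting. ITCS 2018. arXiv:1709.03871.

\bibitem{LRS} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.

\bibitem{MN} M.~Mendel and A.~Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES}, 2014.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{RRS} P.~Raghavendra, S.~Rao and T.~Schramm. Strongly refuting random CSPs below the spectral threshold. STOC 2017.

\bibitem{RR} A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. NIPS 2008.

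\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem{Vad} S.~Vadhan. On learning vs.\ refutation. COLT 2017.

\bibitem{Wei} F.~Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss--Weierstrass semigroup. \emph{J. Funct. Anal.}, 1979.

\end{thebibliography}
\end{document}
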